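# The Sharp Label-NTK Alignment Exponent and the Worst-Case Training Curve in the NTK Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Marreddy and Liu observed that the squared projection of the labels onto an eigenvector of the Neural Tangent Kernel (NTK) scales as the square of the eigenvalue. They derived this exponent from Lipschitz continuity of the labels, for one eigenvector attached to a pair of close inputs. We determine how far their result extends to the whole spectrum. For deep ReLU networks and data of intrinsic dimension $D>1$, the best exponent that holds uniformly in the sample size is $1+1/D$. For labels of Hölder smoothness $\beta\ge1$ it is $\min\{2,\,1+(2\beta-1)/D\}$. We also find the worst-case training curve of gradient descent as a function of sample size and time. It has three phases, and our upper and lower bounds match up to constants, apart from a logarithmic factor in the last phase when $\beta=1$. No separation or eigenvalue assumption is needed.

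## 1 Introduction

In the NTK regime [10, 13], gradient descent removes each eigen-component of the residual at a speed proportional to its eigenvalue. Training is therefore fast when the labels put little weight on small eigenvalues [2]. Marreddy and Liu [14] proposed quantitative laws for this weight. For NTK eigenpairs $(\lambda_i,\mathbf v_i)$, labels $\mathbf y$ and initial residual $\mathbf r_0$, they report

$$(\mathbf v_i^\top\mathbf y)^2\sim\lambda_i^2,\qquad(\mathbf v_i^\top\mathbf r_0)^2\sim\lambda_i .$$

They call these relations *Label-NTK alignment* and *Residual-NTK alignment*, and deduce convergence and generalization bounds from them.

Their justification of the first law considers two inputs at a small angle $\theta$. The pair creates an eigenvalue of order $\theta$, and Lipschitz labels differ by $O(\theta)$ across it. This accounts for one eigenvector, with a constant that depends on the remaining data. A convergence bound needs all the small eigenvalues at once. We therefore ask:

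*Which alignment exponent does label regularity guarantee over the whole spectrum, and which training curve follows from it?*

The answer depends on the intrinsic dimension of the data.

**Theorem 1.1 (Informal version of Corollary 3.4 and Theorem 4.1).** Over datasets of size $n$ and intrinsic dimension $D>1$ with Lipschitz labels, the worst mean training loss at time $\tau=\eta t$ has order

$$\begin{cases}(n\tau)^{-2/(D+1)}, & 1/n\le\tau\le n^{1/D},\\ n^{-1/D}\,\tau^{-1}, & n^{1/D}\le\tau\le n,\\ n^{1-1/D}\,\tau^{-2}, & \tau\ge n\quad(\text{up to a power of }\log(e\tau/n)).\end{cases}$$

The worst case over all $n$ has order $\tau^{-1-1/D}$, and the sharp alignment exponent is $1+1/D$.

The two-point argument misses a collective effect. A coordinate of tiny magnitude may be correlated with the labels of many examples. The network uses that coordinate and becomes steep along it. It then separates near-duplicate inputs *whose labels are identical*, and this error takes a long time to remove.

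**Our contributions.**

- We construct datasets on which this effect occurs, and prove matching upper bounds for every dataset of the same intrinsic dimension.
- We show that exponent $2$ requires label smoothness $(D+1)/2$. For Lipschitz labels it already fails in $\mathbb R^4$.
- When the dimension may grow, we show that no exponent above $1$ holds, even for binary labels with a constant margin.
- We derive the optimal worst-case convergence bound for constant-step gradient descent, and an obstruction to Residual-NTK alignment.

### 1.1 Related works

**Spectral theories of training.** The closest results are Theorems 3.2 and 3.4 of [14], described above. Loss exponents are known for population training under regular densities [4, 18]. Approximation theory treats rough targets on quasi-uniform points [16], and covering dimension is known to govern statistical rates of kernel methods [8]. Our first phase is of this classical type. The other two involve eigenvalues below $n^{-1/D}$, which well-separated data do not have. Bounds on the smallest eigenvalue [3, 11] deteriorate as inputs approach each other.

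**Techniques.** The estimates with bump functions are standard; see for example [17]. The small predictive coordinate in our construction is a non-robust feature in the sense of [9]. The last phase needs more than the Sobolev description of the NTK [5, 6], because estimates beyond the kernel norm need not survive a change to an equivalent norm [12]. There we test the kernel equation against its own solution multiplied by a distance weight. We take this idea from Mayboroda and Maz'ya's work on polyharmonic equations in arbitrary domains [15], and prove the kernel version that we need.

## 2 Background

We consider an infinitely wide fully connected ReLU network with $L\ge2$ hidden layers and no biases. Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$. Put

$$\phi_0(\rho)=1-\tfrac1\pi\arccos\rho,\qquad\phi_1(\rho)=\rho\,\phi_0(\rho)+\tfrac1\pi\sqrt{1-\rho^2}.$$

The NTK is $K(x\cdot x')$ with $K=K_L$, where [10, 5]

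$$\Sigma_0=K_0=\rho,\qquad\Sigma_\ell=\phi_1(\Sigma_{\ell-1}),\qquad K_\ell=\Sigma_\ell+K_{\ell-1}\,\phi_0(\Sigma_{\ell-1}).$$

We also write $K$ for the kernel matrix of a dataset $\{(x_i,y_i)\}_{i=1}^n$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, and its trace is $(L+1)n$. At infinite width, gradient descent with step size $\eta$ on the square loss gives [13]

$$\mathbf r_t=(I-\eta K)^t\mathbf r_0,\qquad\mathcal L_t=\tfrac12\|\mathbf r_t\|^2,\qquad\mathbf r_0=\mathbf f_0-\mathbf y .$$

The initial output $f_0$ is zero under symmetric initialization. Under standard initialization it is a centered Gaussian field with covariance $\Sigma_L$.

**Proposition 2.1 ([5, 6]).** The reproducing kernel Hilbert space $\mathcal H$ of $K$ is the Sobolev space $H^{d/2}(\mathbb S)$, with an equivalent norm.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $L$, $d$ and the parameters $A,D,\beta$ below.

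## 3 Label-NTK and Residual-NTK Alignment in the Worst Case

### 3.1 Label-NTK alignment

Let $P_\lambda$ be the orthogonal projection onto the eigenvectors with eigenvalue at most $\lambda$. We measure alignment by

$$\|P_\lambda\mathbf y\|^2=\sum_{\lambda_i\le\lambda}(\mathbf v_i^\top\mathbf y)^2 .$$

A law $(\mathbf v_i^\top\mathbf y)^2\le C\lambda_i^\alpha$ implies $\frac1n\|P_\lambda\mathbf y\|^2\le C\lambda^\alpha$. This cumulative form does not depend on the choice of eigenbasis, and it is all that the training loss sees.

**Assumption 3.1 (Data assumption).**

- **(Unit length and non-degeneracy.)** $\|x_i\|=1$, and $x_i\ne\pm x_j$ for $i\ne j$.
- **(Intrinsic dimension $D$.)** For $0<s\le R$, the inputs in any ball of radius $R$ can be covered by $A(R/s)^D$ balls of radius $s$.
- **(Smoothness $\beta\ge1$.)** $y_i=Y(x_i)$ for a function $Y$ on $\mathbb R^d$ with Hölder norm $\|Y\|_\beta\le1$. That is, its derivatives up to order $m=\lceil\beta\rceil-1$ are bounded by $1$, and those of order $m$ are $(\beta-m)$-Hölder with constant $1$.

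Every dataset on $\mathbb S$ meets the second condition with $D=d-1$ and $A=A(d)$. Thus $D=d-1$ and $\beta=1$ give Assumption 3.1 of [14], with normalized labels. Define

$$\gamma=\frac{2\beta-1}{D},\qquad\Phi(n,\lambda)=\min\Big\{(\lambda/n)^{\frac{2\beta}{D+1}},\ \ \lambda\,n^{-\gamma},\ \ \lambda^2n^{1-\gamma}\Big\}.$$

When $\beta<(D+1)/2$, the three terms are the smallest for $\lambda\ge n^{-1/D}$, for $1/n\le\lambda\le n^{-1/D}$, and for $\lambda\le1/n$, respectively. Set $\Lambda(n,\lambda)=\log^4(e/(n\lambda))$ if $\beta=1$ and $\lambda<1/n$, and $\Lambda=1$ otherwise.

**Theorem 3.2.** Let $D>1$, $1\le\beta<(D+1)/2$ and $0<\lambda\le n$.

**(a)** Every dataset with at most $n$ points that satisfies Assumption 3.1 obeys

$$\|P_\lambda\mathbf y\|^2\le4\|\lambda(K+\lambda I)^{-1}\mathbf y\|^2\lesssim n\,\Phi(n,\lambda)\,\Lambda(n,\lambda),\qquad\mathbf y^\top K^{-1}\mathbf y\lesssim n^{1-\gamma}.$$

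**(b)** Suppose that $D\le d-2$, and that $A$ and $n$ exceed constants depending only on $L,d,D,\beta$. Then some such dataset obeys

$$\|P_\lambda\mathbf y\|^2\gtrsim n\,\Phi(n,\lambda).$$

Part (b) is proved in Appendix A.2 and part (a) in Appendix A.5.

**Remark 3.3.** Here is the idea of the construction for $\beta=1$ and $\lambda\asymp1/n$. Place inputs at spacing $h\asymp n^{-1/D}$ on the equator $\{x_d=0\}$, with labels $\pm h$. Move each one off the equator by about $\sqrt{h/n}$, in the direction of its label. The labels remain Lipschitz, but a linear function of slope $\sqrt{nh}$ now fits them as cheaply as local bumps do. Add about $n$ vertical pairs of width $1/n$, all with label zero. Each receives a squared residual of order $h/n=\lambda^{1+1/D}$.

Let $\alpha^*$ be the supremum of the exponents $\alpha$ for which a single constant $C$ gives $\frac1n\|P_\lambda\mathbf y\|^2\le C\lambda^\alpha$, for all $\lambda\le1$ and all datasets of any size $n$ satisfying Assumption 3.1.

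**Corollary 3.4 (Sharp exponent).** For $1<D\le d-2$, $\beta\ge1$ and sufficiently large $A$,

$$\alpha^*=\min\Big\{2,\ 1+\frac{2\beta-1}{D}\Big\}.$$

If $\beta<(D+1)/2$, the supremum of $\frac1n\|P_\lambda\mathbf y\|^2$ over these datasets is $\asymp\lambda^{1+\gamma}$ for $\lambda\le1$.

*Proof.* Let $\beta<(D+1)/2$, so that $\gamma<1$. If $n\lambda\ge1$, then $\Phi\Lambda\le\lambda n^{-\gamma}\le\lambda^{1+\gamma}$. Otherwise

$$\Phi\Lambda\le\lambda^{1+\gamma}(n\lambda)^{1-\gamma}\log^4(e/(n\lambda))\lesssim\lambda^{1+\gamma}.$$

Part (b) with $n\asymp1/\lambda$ gives the reverse bound. For larger $\beta$, applying this with smoothness increasing to $(D+1)/2$ gives $\alpha^*\ge2$. Two inputs at distance $\theta$, with labels from a linear function, have an eigenvalue $\asymp\theta$ and a squared projection $\asymp\theta^2$. Hence $\alpha^*\le2$. ∎

The upper bound did not use $D\le d-2$. So for Lipschitz labels on arbitrary data in $\mathbb R^d$, $d\ge4$, the exponent lies between $1+\frac1{d-1}$ and $1+\frac1{d-2}$.

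For classification, [14] interprets Lipschitz continuity as a margin between the classes. In high dimension a margin does not restore exponent $2$.

**Proposition 3.5.** There are $c,C>0$, depending only on $L$, with the following property. For every large even $n$ there is a non-degenerate dataset of $n$ unit vectors in $\mathbb R^{n/2+1}$, with labels $\pm1$ and classes at distance at least $1$, such that $\frac1n\|P_\lambda\mathbf y\|^2\ge c\lambda$ at $\lambda=C/n$.

The proof is in Appendix A.3.

### 3.2 Residual-NTK alignment

Under standard initialization, $f_0$ is Lipschitz and $\mathbb E\|f_0\|_1^2<\infty$, where $\|\cdot\|_1$ is the norm of Assumption 3.1 (see Appendix A.1). Theorem 3.2(a) with $\beta=1$ therefore applies to the initial residual.

**Corollary 3.6.** Let Assumption 3.1 hold with $D>1$ and $\beta=1$. If $(\mathbf v_i^\top\mathbf r_0)^2\ge c_1\lambda_i$ for at least half of the indices, then $c_1\lesssim\|f_0-Y\|_1^2\,n^{-1/D}$.

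*Proof.* We have $c_1n/2\le\mathbf r_0^\top K^{-1}\mathbf r_0\lesssim\|f_0-Y\|_1^2\,n^{1-1/D}$. ∎

On the other hand, summing an upper bound $(\mathbf v_i^\top\mathbf r_0)^2\le c_2\lambda_i$ gives $c_2\ge\|\mathbf r_0\|^2/((L+1)n)$. Condition 4.2 of [14] asks for both bounds with $c_2/c_1$ close to $1$. For ReLU networks in a fixed dimension, with mean initial loss of order one, that ratio must grow at least like $n^{1/D}$.

## 4 The Optimal Convergence Bound

**Theorem 4.1.** Let $D>1$, $1\le\beta<(D+1)/2$, $f_0=0$, $\eta\le1/(2\lambda_1)$ and $\tau\ge1/n$. Under Assumption 3.1,

$$\mathcal L_t\lesssim n\,\Phi(n,1/\tau)\,\Lambda(n,1/\tau)\qquad\text{whenever }\eta t\ge\tau .$$

Under the hypotheses of Theorem 3.2(b), some dataset with at most $n$ points has

$$\mathcal L_t\gtrsim n\,\Phi(n,1/\tau)\qquad\text{whenever }\eta t\le\tau .$$

For $\beta=1$, both statements also hold for $\mathbb E\mathcal L_t$ under standard initialization.

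*Proof.* For $0\le u\le1/2$ we have $4^{-tu}\le(1-u)^t\le(1+tu)^{-1}$. Hence

$$\tfrac1{16}\|P_{1/(\eta t)}\mathbf r_0\|^2\le2\mathcal L_t\le\|(I+\eta tK)^{-1}\mathbf r_0\|^2,$$

and Theorem 3.2 applies. For random $f_0$, use $\mathbb E\|f_0-Y\|_1^2\lesssim1$ and $\mathbb E\|P_\lambda\mathbf r_0\|^2\ge\|P_\lambda\mathbf y\|^2$. ∎

**Time complexity bound.** As in Corollary 3.4, the worst mean loss over all sample sizes has order $(\eta t)^{-1-\gamma}$ for $\eta t\ge1$. For Lipschitz labels and small $\varepsilon$, the worst-case time needed to reach $\mathcal L_T/n\le\varepsilon$ is therefore

$$\eta T_\varepsilon\asymp\varepsilon^{-D/(D+1)} .$$

Unlike Theorem 4.8 of [14], this needs neither an alignment condition nor a power law for the eigenvalues.

## 5 Consequence for Generalization Theory

The generalization analyses in [2, 14] pass through the complexity $\mathbf y^\top K^{-1}\mathbf y/n$. In [14] it is bounded by a multiple of $\operatorname{tr}K/n$, assuming exponent $2$. For deep networks we obtain its exact worst-case order from the data assumption alone.

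**Corollary 5.1.** Under the hypotheses of Theorem 3.2(b), the supremum of $\mathbf y^\top K^{-1}\mathbf y/n$ over datasets with at most $n$ points is $\asymp n^{-\gamma}$. The eigenvalues at most $1/n$ can attain this order on their own.

*Proof.* The upper bound is in Theorem 3.2(a). For the dataset in part (b) with $\lambda=1/n$, those eigenvalues contribute at least $\|P_{1/n}\mathbf y\|^2\gtrsim n^{-\gamma}$. ∎

Under exponent $2$ with a bounded constant, the same eigenvalues would contribute only $O(1/n)$.

## 6 Conclusion and Limitations

Lipschitz labels do force Label-NTK alignment across the spectrum, with sharp exponent $1+1/D$. In the worst case, the exponent $2$ found in [14] takes over only below the eigenvalue $1/n$, and its constant grows like $n^{1-1/D}$.

**Limitations.** We work at infinite width, and the constants in Theorem 3.2 depend on the ambient dimension. The results concern worst cases and do not contradict slopes measured on particular datasets. We have not determined the correct logarithmic factor in the last phase for $\beta=1$, or the exact exponent when $d-2<D\le d-1$.

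## Appendix A: Proofs

We identify a vector $\mathbf u$ with the measure $\sum_iu_i\delta_{x_i}$ and write $\mathbf u(f)=\sum_iu_if(x_i)$. For a positive semidefinite kernel $F$, put $\langle\mathbf u,\mathbf u'\rangle_F=\mathbf u^\top F\mathbf u'$, with seminorm $\|\cdot\|_F$.

### A.1 Two preliminary lemmas

**Lemma A.1.** There are $a_0,a_1>0$ such that

$$K(\rho)=-(a_0+a_1\rho)\sqrt{1-\rho^2}+K_{\rm reg}(\rho),$$

where the $j$-th Taylor coefficient of $K_{\rm reg}$ is $O((j+1)^{-5/2})$. The Taylor coefficients of $K$ satisfy $\mu_j\asymp(j+1)^{-3/2}$. The constants depend only on $L$.

*Proof.* Consider the functions that are analytic in the unit disc, extend analytically across each boundary point other than $\pm1$, and are analytic functions of $\sqrt{1\mp\rho}$ near $\pm1$. They form an algebra containing $\phi_0$ and $\phi_1$.

The series $\phi_1=\frac1\pi+\frac\rho2+\cdots$ has nonnegative coefficients with sum $1$, so $|\phi_1|<1$ on the closed disc except at $1$. Also $1-\phi_1(1-u^2)=u^2(1+O(u))$. The algebra is therefore closed under $g\mapsto g\circ\phi_1$, and it contains every $\Sigma_\ell$ and $K_\ell$.

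Define $c_\pm(g)$ by $g=g(\pm1)-c_\pm(g)\sqrt{1-\rho^2}+O(1-\rho^2)$ near $\pm1$. Then $c_\pm(\Sigma_\ell)=0$ and $c_\pm(K_1)=1/\pi$. For $\ell\ge2$ the recursion gives

$$c_+(K_\ell)=c_+(K_{\ell-1})+\ell/\pi,\qquad c_-(K_\ell)=c_-(K_{\ell-1})\,\phi_0(\Sigma_{\ell-1}(-1)).$$

Thus $0<c_-(K)<c_+(K)$. Choose $a_0\pm a_1=c_\pm(K)$. Near $\pm1$, the remainder $K_{\rm reg}$ is an affine function plus $O(|1\mp\rho|^{3/2})$. The transfer theorem for finitely many singularities [7, Theorem VI.5] turns this into the coefficient bound $O(j^{-5/2})$.

It follows that $\mu_j\asymp j^{-3/2}$ for large $j$. Finally, every $\mu_j$ is positive. Indeed, all even coefficients of $\phi_1$ are positive, so all coefficients of $\phi_1\circ\phi_1$ are positive. Coefficientwise, $\Sigma_{\ell+1}\ge\Sigma_\ell/2$ and $K\ge\Sigma_L$. ∎

In particular $K'(0)>0$, and for $-\frac12\le\rho<1$,

$$K(1)-K(\rho)\asymp(1-\rho)^{1/2},\qquad|K'(\rho)|\lesssim(1-\rho)^{-1/2},\qquad|K''(\rho)|\lesssim(1-\rho)^{-3/2}.\tag{1}$$

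Since $c_\pm(\Sigma_L)=0$, the covariance $\Sigma_L(x\cdot x')$ has Lipschitz second derivatives. A Gaussian field with such a covariance has continuously differentiable paths [1, §1.4], and its norm has all moments by Fernique's theorem. This is the fact used in Section 3.2.

We say that $g$ has *size $m$ at scale $s\le1$* if $|\nabla^jg|\lesssim ms^{-j}$ for $0\le j\le d+\lceil\beta\rceil$.

**Lemma A.2.**

(i) Let $g$ have size $m$ at scale $s$. If $J$ balls of radius $s$ cover its support, then $\|g\|_{\mathcal H}^2\lesssim Jm^2/s$. If they cover only the inputs in its support, the same bound holds for some $\tilde g$ that agrees with $g$ on all inputs and has $\operatorname{supp}\tilde g\subset\operatorname{supp}g$.

(ii) Suppose that the inputs lie in balls of radius $s/5$ with $s$-separated centers, and that $\mathbf u$ is constant on each ball. Then $\|\mathbf u\|_K^2\gtrsim s\|\mathbf u\|^2$. In particular, $s$-separated inputs have $\lambda_n\gtrsim s$.

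*Proof.* By Proposition 2.1,

$$\|g\|_{\mathcal H}^2\lesssim\|g\|_{L^2}\|g\|_{H^d}\lesssim m^2\,Js^{d-1}\,s^{-d}.$$

To obtain $\tilde g$, multiply $g$ by a cutoff at scale $s$ that equals $1$ on the $J$ balls. For (ii), interpolate $\mathbf u$ by a sum $g$ of disjoint bumps at scale $s$. The same estimate gives $\|g\|_{\mathcal H}^2\lesssim\|\mathbf u\|^2/s$, and $\|\mathbf u\|^2=\mathbf u(g)\le\|\mathbf u\|_K\|g\|_{\mathcal H}$. ∎

### A.2 Proof of Theorem 3.2(b)

**Building blocks.** Since $D\le d-2$, the equator contains a compact set $\mathcal F$ of diameter at most $1/10$ that carries a measure giving mass $\asymp R^D$ to every ball of radius $R\le1$ centered in $\mathcal F$. One can take a bi-Lipschitz image of a cube, or of a product of self-similar Cantor sets.

The *sites* are a maximal $10h$-separated subset of $\mathcal F$. For $20h\le R\le1$, a ball of radius $R$ centered in $\mathcal F$ contains $\asymp(R/h)^D$ sites. For each site $p$, choose $p',p''$ on the equator at distance $h$ from $p$, on opposite sides of it. For any equatorial point $p$ write

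$$p[t]=\sqrt{1-t^2}\,p+t\,\mathbf e_d,\qquad\partial_tp=\frac{\delta_{p[t]}-\delta_{p[-t]}}{2t}.$$

Take heights $\epsilon,\theta\le h/10$ and independent uniform signs $\sigma_p$.

- The *source pair* at $p$ consists of $p'[\sigma_p\epsilon]$ and $p''[-\sigma_p\epsilon]$, with labels $\sigma_ph^\beta$ and $-\sigma_ph^\beta$.
- The *probe pair* at $p$ consists of $p[\theta]$ and $p[-\theta]$, both with label $0$.

There are at most four inputs per site, so the covering condition holds with $A\lesssim1$. The labels are values of a sum of disjoint bumps, which has size $h^\beta$ at scale $h$ and hence Hölder norm $O(1)$. Dividing the labels by a constant gives Assumption 3.1.

Let $\mathbf s_p=\sigma_p(\delta_{p'[\sigma_p\epsilon]}-\delta_{p''[-\sigma_p\epsilon]})$. By (1),

$$\|\mathbf s_p\|_K^2\lesssim h,\qquad\|\partial_\theta p\|_K^2\lesssim1/\theta,\qquad\mathbb E\mathbf s_p=\epsilon(\partial_\epsilon p'+\partial_\epsilon p'').\tag{2}$$

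Let $p,q$ be distinct sites at distance $\varrho$. Take $\bar p\in\{p,p',p''\}$, $\bar q\in\{q,q',q''\}$ and $t,t'\in\{\epsilon,\theta\}$. With $\rho_0=\sqrt{(1-t^2)(1-t'^2)}\,\bar p\cdot\bar q$, the mean value theorem gives

$$\langle\partial_t\bar p,\partial_{t'}\bar q\rangle_K=\frac{K(\rho_0+tt')-K(\rho_0-tt')}{2tt'}=K'(\xi),$$

where $1-\xi\asymp\varrho^2$ and $|\xi-p\cdot q|\lesssim h\varrho$. By (1),

$$\langle\partial_t\bar p,\partial_{t'}\bar q\rangle_K=K'(p\cdot q)+O(h/\varrho^2)=O(1/\varrho).\tag{3}$$

We treat three ranges of $\lambda$. The gaps between them span only constant factors. They are covered because $\|P_\lambda\mathbf y\|$ increases with $\lambda$, while $\Phi$ changes by a bounded factor across each gap.

**Range 1: $Cn^{-1/D}\le\lambda\le n$.** Take $h=c(\lambda/n)^{1/(D+1)}$, and let $J\asymp h^{-D}$ be the number of sites. For large $C$ we have $2J\le n$. Use only source pairs, with $\epsilon=0$, and repeat every input $m=\lfloor n/(2J)\rfloor$ times.

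Independence of the signs gives $\mathbb E\,\mathbf y^\top K\mathbf y\lesssim mh\|\mathbf y\|^2$, and $mh\lesssim nh^{D+1}$. For small $c$, some choice of signs therefore has $\mathbf y^\top K\mathbf y<\frac\lambda2\|\mathbf y\|^2$. Spread the repeated inputs along very short arcs. This restores non-degeneracy and preserves the strict inequality. It also preserves the covering condition, because $D>1$. Hence

$$\|P_\lambda\mathbf y\|^2\ge\tfrac12\|\mathbf y\|^2\gtrsim nh^{2\beta}\asymp n(\lambda/n)^{2\beta/(D+1)}.$$

**Range 2: $C/n\le\lambda\le cn^{-1/D}$.** Put both pairs at every site, with $h\asymp n^{-1/D}$ chosen so that there are at most $n$ inputs. For a large constant $M$, set

$$\theta=\lambda/M,\qquad\epsilon=\sqrt{h\theta},\qquad(R/h)^{D-1}=Mh/\theta .$$

Once $M$ is fixed, a large $C$ ensures $R\le1$, and a small $c$ makes $R/h$ and $h/\theta$ as large as we wish.

Fix $o\in\mathcal F$ and let $\mathcal I$ be the set of sites within distance $R$ of $o$. Its size is $J\asymp(R/h)^D=MR/\theta$. Let $\chi_o$ be a bump at scale $R$ that equals $1$ on $B(o,2R)$ and is supported in $B(o,3R)$. Let $\mathbf y_o$ be the labels multiplied by $\chi_o$. We show that fitting $\mathbf y_o$ exactly costs much more than fitting it approximately. The implied constants in (4) and (5) do not depend on $M$.

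*Approximate fit.* The function $f=(h^\beta/\epsilon)\,x_d\,\chi_o$ agrees with $\mathbf y_o$ at every source. It errs by at most $h^\beta\theta/\epsilon$, at $O(J)$ probes. By Lemma A.2(i), $\|f\|_{\mathcal H}^2\lesssim h^{2\beta}R/\epsilon^2$. The variational formula for ridge regression gives

$$\mathbf y_o^\top(K+\lambda I)^{-1}\mathbf y_o\le\|f\|_{\mathcal H}^2+\frac1\lambda\sum_i\big(f(x_i)-y_{o,i}\big)^2\lesssim\frac{Jh^{2\beta-1}}M .\tag{4}$$

*Exact fit.* Put $\mathbf u_p=\mathbf s_p-2\epsilon\,\partial_\theta p$ and $\mathbf u=\sum_{p\in\mathcal I}\mathbf u_p$. Then $\mathbf u^\top\mathbf y_o=2Jh^\beta$, and $\|\mathbf u_p\|_K^2\lesssim h+\epsilon^2/\theta=2h$ by (2).

The coefficients in $\mathbb E\mathbf u_p=\epsilon(\partial_\epsilon p'+\partial_\epsilon p''-2\partial_\theta p)$ sum to zero, so the main term of (3) cancels. For $p\ne q$, independence gives $|\mathbb E\langle\mathbf u_p,\mathbf u_q\rangle_K|\lesssim\epsilon^2h/|p-q|^2$. Moreover,

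$$\sum_{q\in\mathcal I\setminus\{p\}}\frac h{|p-q|^2}\lesssim\frac1h\sum_{1\le2^j\le2R/h}2^{j(D-2)}\le\frac{(R/h)^{D-1}}{Mh}=\frac1\theta .$$

The second inequality holds for large $R/h$ because $D>1$. Thus $\mathbb E\|\mathbf u\|_K^2\lesssim Jh$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\,\mathbf y_o^\top K^{-1}\mathbf y_o\ge\frac{(2Jh^\beta)^2}{\mathbb E\|\mathbf u\|_K^2}\gtrsim Jh^{2\beta-1}.\tag{5}$$

*Conclusion.* By Lemma A.2(ii), the smallest eigenvalue satisfies $\lambda_{\min}\gtrsim\theta$. Comparing eigenvalues shows that

$$P_\lambda\succeq\lambda_{\min}\big(K^{-1}-2(K+\lambda I)^{-1}\big).\tag{6}$$

Fix $M$ large. Then (4)–(6) give $\mathbb E\|P_\lambda\mathbf y_o\|^2\gtrsim\theta Jh^{2\beta-1}$.

Choose $\asymp R^{-D}$ centers $o$ whose bumps have disjoint supports, and let $\mathbf y=\sum_o\pm\mathbf y_o$ with new independent signs. These labels still come from a function of size $h^\beta$ at scale $h$. Finally,

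$$\mathbb E\|P_\lambda\mathbf y\|^2=\sum_o\mathbb E\|P_\lambda\mathbf y_o\|^2\gtrsim\theta\,h^{-D}h^{2\beta-1}\asymp n\cdot\lambda n^{-\gamma}.$$

**Range 3: $\lambda\le1/n$.** Fix $o\in\mathcal F$ and a small constant $R$. Put source pairs at the $J\asymp(R/h)^D$ sites within distance $R$ of $o$. Put probe pairs at the images of these sites under a rotation of the equator that sends $o$ to a vector orthogonal to $o$. Choose $h\asymp n^{-1/D}$ with $4J\le n$, and set

$$\epsilon^2=hR/J,\qquad\theta=\lambda/M .$$

Since $D>1$, we have $Jh\to\infty$ as $n\to\infty$. In particular $\epsilon,\theta\le h/10$ for large $n$. Also $\sum_{q\ne p}|p-q|^{-1}\lesssim J/R$ within each group of sites. Until $R$ is fixed, the implied constants below are independent of $R$ and $M$.

Here $\mathbf y=h^\beta\sum_p\mathbf s_p$. By (2) and (3), we can fix the signs so that

$$\mathbf y^\top K\mathbf y\lesssim h^{2\beta}J\,(h+\epsilon^2J/R)\lesssim h\|\mathbf y\|^2 .$$

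Let $V$ be the space of vectors that are constant on each probe pair. It contains $\mathbf y$. Choose $\mathbf b\in V$ so that $\mathbf u=\mathbf y-K\mathbf b$ is orthogonal to $V$. Lemma A.2(ii) and the Cauchy–Schwarz inequality give

$$\|\mathbf b\|\lesssim\|\mathbf y\|/h,\qquad\mathbf b^\top\mathbf y\ge\frac{\|\mathbf y\|^4}{\mathbf y^\top K\mathbf y}\gtrsim\|\mathbf y\|^2/h .$$

On the probe pair at $p$, the entries of $\mathbf u$ are $\mp\theta\langle\partial_\theta p,\mathbf b\rangle_K$. The probe entries of $\mathbf b$ contribute nothing to this inner product, by reflection symmetry. A source $x_i$ has height $\epsilon y_i/h^\beta$ and satisfies $|x_i\cdot p|\lesssim R$. By the mean value theorem,

$$\langle\partial_\theta p,\mathbf b\rangle_K=\epsilon h^{-\beta}\sum_ib_iy_i\big(K'(0)+O(R)\big)\gtrsim\epsilon h^{-\beta}\|\mathbf y\|^2/h ,$$

provided $R$ is small enough. Fix such an $R$. Since $\|\mathbf y\|^2=2Jh^{2\beta}$, we obtain

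$$\|\mathbf u\|^2\gtrsim\theta^2J^2h^{2\beta-1},\qquad\|\mathbf b\|^2\lesssim Jh^{2\beta-2}.$$

The vector $\mathbf u$ is a combination of the $\partial_\theta p$. Bounding the row sums of their Gram matrix by (2) and (3) gives

$$\mathbf u^\top K\mathbf u\lesssim(\theta+\theta^2J)\|\mathbf u\|^2\lesssim\theta\|\mathbf u\|^2 .$$

For large $M$ this implies $\|P_\lambda\mathbf u\|\ge\|\mathbf u\|/2$. Therefore $\|P_\lambda\mathbf y\|\ge\|\mathbf u\|/2-\lambda\|\mathbf b\|$. The last term is negligible for large $n$, because $Jh\to\infty$. Hence $\|P_\lambda\mathbf y\|^2\gtrsim n\cdot\lambda^2n^{1-\gamma}$. ∎

### A.3 Proof of Proposition 3.5

All constants here depend only on $L$. Let $m=n/2$ and let $p_1,\dots,p_m$ be orthonormal vectors in the equator. Set $\theta=M/m$, $\epsilon=\sqrt\theta$ and $\lambda=M\theta$. For independent signs $\sigma_i$, give the label $\sigma_i$ to both $x_i=p_i[\sigma_i\epsilon]$ and $x_i'=p_i[\sigma_i(\epsilon+\theta)]$. For large $m$, different pairs are at distance at least $1$.

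The function $x_d/\epsilon$ has squared $\mathcal H$-norm at most $1/(\mu_1\theta)$, and its total squared error is $m\theta$. As in (4), $\mathbf y^\top(K+\lambda I)^{-1}\mathbf y\lesssim m/M$.

Put $\mathbf u_i=\sigma_i\big(\delta_{x_i}-\frac\epsilon\theta(\delta_{x_i'}-\delta_{x_i})\big)$. Then $\mathbf u_i^\top\mathbf y=1$ and $\|\mathbf u_i\|_K\lesssim1$. For $i\ne i'$,

$$\mathbb E\langle\mathbf u_i,\mathbf u_{i'}\rangle_K=\sum_{j\text{ odd}}\mu_j\Big(\epsilon^j-\frac\epsilon\theta\big((\epsilon+\theta)^j-\epsilon^j\big)\Big)^2=O(\theta^3),$$

because the term $j=1$ vanishes. As in (5), for $m\ge M^3$ some choice of signs has $\mathbf y^\top K^{-1}\mathbf y\gtrsim m$.

To bound the smallest eigenvalue, let $\hat K=K-\mu_0-\mu_1\rho$, and let $t_a$ be the height of input $a$. The matrix $(\hat K(t_at_b))$ is positive semidefinite and has entries $O(\theta^2)$. Subtracting it from the kernel matrix of $\hat K$ leaves a block diagonal matrix. By (1), its $2\times2$ blocks have eigenvalues $\gtrsim\theta$. Hence $\lambda_{\min}\gtrsim\theta$.

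For a large fixed $M$, (6) now gives $\|P_\lambda\mathbf y\|^2\gtrsim m\theta\asymp n\lambda$. ∎

### A.4 A product inequality

The last phase of the upper bound rests on the next lemma. Its constants do not depend on $\lambda$, on $n$, or on the positions of the inputs.

**Lemma A.3.** Let $z$ be an input of a non-degenerate dataset, let $\mathbf 1_z$ be its coordinate vector, and let $\mathbf w=(K+\lambda I)^{-1}\mathbf 1_z$ with $\lambda>0$.

(i) If $f,g\in\mathcal H$ vanish at $z$ and $-z$, then $|\mathbf w(fg)|\lesssim\|f\|_{\mathcal H}\|g\|_{\mathcal H}$.

(ii) If $q$ is a polynomial of degree at most $2$ with coefficients bounded by $1$, then $|\mathbf w(q)|\lesssim1$.

*Proof.* Products of kernels are pointwise. We write $F\preceq F'$ if $F'-F$ is positive semidefinite, and $F\precsim F'$ if $F\preceq CF'$. Put $[f](x,x')=f(x)f(x')$. By the Schur product theorem, $\pm F\preceq F'$ and $\pm G\preceq G'$ imply $\pm FG\preceq F'G'$.

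The increment kernel of $F$ is

$$F^\circ(x,x')=F(x,x')-F(x,z)-F(z,x')+F(z,z).$$

It is obtained by subtracting the feature vector of $z$ from every feature vector. Hence $F\mapsto F^\circ$ preserves $\preceq$. If $F\succeq0$ and $F(z,z)=1$, then $F^\circ\preceq2(1+F)$ and $F\preceq2(1+F^\circ)$.

**Step 1: kernel inequalities.** Let $\rho=x\cdot x'$, $\zeta(x)=x\cdot z$ and $r=\sqrt{1-\zeta^2}$. Define

$$\Delta=\sqrt{1-\rho^2},\qquad\kappa=1-\Delta,\qquad S=r(x)+r(x'),\qquad k=\kappa^\circ=S-\Delta,$$

$$G=\tfrac12(\rho^2)^\circ,\qquad U=[r]+G=\tfrac12(S^2-\Delta^2),\qquad N=Sk .$$

Expanding $k^2$ gives the identity on which the proof rests:

$$N=U+\tfrac12k^2 .\tag{7}$$

The Taylor series of $\kappa$ shows that $\kappa\succeq\rho^2/2$, so $G\preceq k$. Since $r(x)=\kappa(z,z)-\kappa(x,z)$, the Cauchy–Schwarz inequality gives $[r]\preceq k$. Also $\kappa^2=2\kappa-\rho^2\preceq2\kappa$. Hence $k^2\preceq4(1+\kappa)^2\preceq4+16\kappa$, and taking increments gives $k^2\preceq16k$. With (7),

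$$[r]\preceq U\preceq N\preceq10k,\qquad kN\preceq10k^2\preceq20N,\qquad\rho^2\preceq2+4G .\tag{8}$$

Let $\rho_\perp=\rho-[\zeta]\succeq0$. Then $2G=\rho_\perp^2+2[\zeta]\rho_\perp+[r^2]$. Since $1=[\zeta^2+r^2]\preceq2[\zeta]^2+2[r^2]$, we get

$$[r^2]\preceq2G,\qquad\rho_\perp\preceq2[\zeta]^2\rho_\perp+2[r^2]\rho_\perp\preceq6\rho G .\tag{9}$$

Next, $1+[r]\pm S=[1\pm r]\succeq0$, and $\Delta^3=(S^2-2U)(S-k)=S^3-SN-2SU+2Uk$. By (8),

$$\Delta^3\preceq(1+[r])^3+(1+[r])(N+2U)+2Uk\precsim1+N .\tag{10}$$

Now put $e_\pm=(1\pm\zeta)/2$ and

$$E=a_0+a_1\rho,\qquad T=Ek,\qquad B=[e_+]+[e_-],\qquad W=B+EN,\qquad Q=\sum_{j\ge0}(j+1)^{-5/2}\rho^j .$$

We claim that

$$E+E[r]+Q+T^2\precsim W\precsim K\precsim B+T .\tag{11}$$

Since $B=(1+[\zeta])/2$, (9) gives $E\precsim B+EG\preceq W$. Also $E[r]\preceq EN$. Comparing Taylor coefficients gives $Q\precsim E(\Delta^3+\frac52\rho^2)$, which is $\precsim E(1+N)$ by (8) and (10). By (8), $E^2\precsim E(1+k)$, so

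$$T^2\precsim E(1+k)N\precsim EN .\tag{12}$$

This proves the first inequality in (11). By Lemma A.1, $K$ and $E(1+\kappa)$ have comparable Taylor coefficients. So $K$ and $E(1+k)$ dominate each other up to constants, and the other two inequalities follow.

**Step 2: weighted estimates.** In this step and the next, we use only the inputs other than $z$. On them $r>0$. Let $e\in\{e_+,e_-\}$, and let $\mathbf g$ solve $(T+\lambda I)\mathbf g=e$. Multiply the $i$-th equation by $2r_ig_i$ and sum. Since $[re]\precsim EN$,

$$\|\mathbf g\|_{EN}^2+2\lambda\sum_ir_ig_i^2=2\,\mathbf g(re)\lesssim\|\mathbf g\|_{EN}.$$

Therefore

$$\|\mathbf g\|_{EN}\lesssim1,\qquad\lambda\sum_ir_ig_i^2\lesssim1 .\tag{13}$$

We also need an entrywise bound. Fix an input $p$, and put $\omega=(1/r+1/r(p))^{-1}$ and $\bar N=N/[r]\succeq1$. Then

$$(\omega(x)+\omega(x'))\,k=[\omega]\,\big(\bar N+2k/r(p)\big)\succeq[\omega]\bar N .$$

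Multiplying the equations by $2\omega_ig_i$ gives $\|\omega\mathbf g\|_{E\bar N}^2\le2\,\mathbf g(\omega e)\lesssim\|\omega\mathbf g\|_{E\bar N}$. Now $k(p,x)=\bar N(p,x)\,\omega(x)$ and $\bar N(p,p)=4$. Thus $|(T\mathbf g)_p|=|\langle\delta_p,\omega\mathbf g\rangle_{E\bar N}|\lesssim1$, and

$$\lambda\|\mathbf g\|_\infty\lesssim1 .\tag{14}$$

**Step 3: the antipode.** Let $\mathbf g_\pm$ be the solutions for $e_\pm$, and put $H=\mathbf g_-(e_-)\ge0$. We claim that

$$|\mathbf g_+(e_-)|\lesssim1+H .\tag{15}$$

Write $e_-=\varphi+\nu$ on the inputs, where $\varphi=T\mathbf g_-$ and $\nu=\lambda\mathbf g_-$. Since $H=\|\mathbf g_-\|_T^2+\|\nu\|^2/\lambda$, we have $[\varphi]\preceq HT$ and $\|\nu\|^2\le\lambda H$. In particular $\varphi_i^2\lesssim Hr_i$. Since $e_++e_-=1$,

$$e_-=e_-^2+e_+e_-=\varphi^2+2\varphi\nu+\nu^2+r^2/4 .$$

We apply $\mathbf g_+$ to each term.

- By (12), $[\varphi^2]\precsim H^2EN$. So $|\mathbf g_+(\varphi^2)|\lesssim H$ by (13).
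- By (13), $|\mathbf g_+(\varphi\nu)|\lesssim\big(H\sum_ir_ig_{+,i}^2\big)^{1/2}\|\nu\|\lesssim H$.
- By (14), $|\mathbf g_+(\nu^2)|\lesssim\|\nu\|^2/\lambda\le H$.
- By (9) and (13), $|\mathbf g_+(r^2)|\lesssim1$.

This proves (15).

**Step 4: the model kernel.** On the full dataset, let $\tilde K=B+T$, $\tilde{\mathbf w}=(\tilde K+\lambda I)^{-1}\mathbf 1_z$ and $m_\pm=\tilde{\mathbf w}(e_\pm)$. The row of $\tilde K$ at $z$ is $e_+$. So $m_+$ is a diagonal entry of the matrix $\tilde K(\tilde K+\lambda I)^{-1}$, and it lies in $[0,1]$.

Away from $z$ we have $\tilde{\mathbf w}=-m_+\mathbf g_+-m_-\mathbf g_-$. Applying this to $e_-$, which vanishes at $z$, gives $(1+H)\,m_-=-m_+\,\mathbf g_+(e_-)$. By (15), $|m_-|\lesssim1$. Since $N$ vanishes at $z$, (13) yields $\|\tilde{\mathbf w}\|_W\lesssim1$.

**Step 5: the NTK.** Let $\mathbf u=\mathbf w-\tilde{\mathbf w}$. Then $(K+\lambda I)\mathbf u=(\tilde K-K)\tilde{\mathbf w}$, and Lemma A.1 gives $\tilde K-K=B+ES-K_{\rm reg}$. Therefore

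$$\|\mathbf u\|_K^2\lesssim\|\mathbf u\|_B\|\tilde{\mathbf w}\|_B+\|r\mathbf u\|_E\|\tilde{\mathbf w}\|_E+\|\mathbf u\|_E\|r\tilde{\mathbf w}\|_E+\|\mathbf u\|_Q\|\tilde{\mathbf w}\|_Q .$$

By (11), the right side is $\lesssim\|\mathbf u\|_K\|\tilde{\mathbf w}\|_W$. Hence $\|\mathbf u\|_K\lesssim1$, and so $\|\mathbf w\|_W\lesssim1$.

Part (ii) follows from $[q]\precsim Q\precsim W$. For (i), (11) gives $[f]\precsim\|f\|_{\mathcal H}^2(B+T)$. Any finitely supported measure can be made to annihilate $e_\pm$ by adding masses at $\pm z$. This changes neither its value on $f$ nor its $T$-seminorm. Hence $[f]\precsim\|f\|_{\mathcal H}^2T$, and the same holds for $g$. Multiplying and using $T^2\precsim W$ gives $[fg]\precsim\|f\|_{\mathcal H}^2\|g\|_{\mathcal H}^2W$. ∎

### A.5 Proof of Theorem 3.2(a)

Throughout, $s$ and $R$ range over $1,\frac12,\frac14,\dots$. The Littlewood–Paley decomposition gives $Y=\sum_sY_s$, where $Y_s$ has size $s^\beta$ at scale $s$. Let $\mathbf y_s$ be its vector of values. The quantity $\|K^{-1/2}\mathbf y_s\|$ is the least $\mathcal H$-norm of an interpolant, so Lemma A.2(i) gives

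$$\|\mathbf y_s\|\lesssim\sqrt n\,s^\beta,\qquad\|K^{-1/2}\mathbf y_s\|\lesssim s^{\beta-1/2}\min\{n,s^{-D}\}^{1/2}.\tag{16}$$

Put $\mathcal R=\lambda(K+\lambda I)^{-1}$. Then $P_\lambda\preceq4\mathcal R^2$, $\mathcal R^2\preceq I$ and $\mathcal R^2\preceq\lambda K^{-1}$.

**The first two terms of $\Phi$.** Since $\frac12<\beta<\frac{D+1}2$, the following sums are geometric on both sides of their largest term:

$$\|\mathcal R\mathbf y\|\lesssim\sum_s\min\big\{\sqrt n\,s^\beta,\ \sqrt\lambda\,s^{\beta-(D+1)/2}\big\}\lesssim\sqrt n\,(\lambda/n)^{\beta/(D+1)},$$

$$\|K^{-1/2}\mathbf y\|\lesssim\sum_ss^{\beta-1/2}\min\{n,s^{-D}\}^{1/2}\lesssim n^{(1-\gamma)/2}.$$

The second line bounds $\mathbf y^\top K^{-1}\mathbf y$ and gives $\|\mathcal R\mathbf y\|^2\lesssim n\cdot\lambda n^{-\gamma}$.

**The third term.** Let $\lambda<1/n$ and $s_0=\lambda n^{1-1/D}$. By (16), the scales below $s_0$ satisfy

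$$\Big\|\mathcal R\sum_{s<s_0}\mathbf y_s\Big\|^2\lesssim n\lambda s_0^{2\beta-1}=n\lambda\,(n\lambda)^{2\beta-1}n^{-\gamma}\le n\cdot\lambda^2n^{1-\gamma}.$$

For the other scales, fix an input $z$ and use $\mathbf w$, $r$ and $e_\pm$ from Lemma A.3. The entry of $\mathcal R\mathbf y_s$ at $z$ is $\lambda\,\mathbf w(Y_s)$. It therefore suffices to prove

$$\sum_{s\ge s_0}|\mathbf w(Y_s)|\lesssim n^{(1-\gamma)/2}\Lambda^{1/2}.\tag{17}$$

Take a partition of unity $\sum_R\psi_R=1$ on $\mathbb S\setminus\{\pm z\}$, where $\psi_R$ has size $1$ at scale $R$ and is supported in $\{R/2\le r\le2R\}$. Suppose that $g$ is supported in this set and has size $m$ at a scale $s\le R$. Replace it by $\tilde g$ from Lemma A.2(i).

We can write $\tilde g=\tilde g\chi$, where $\chi$ is a cutoff at scale $R$ that vanishes at $\pm z$ and has $\|\chi\|_{\mathcal H}\lesssim R^{-1/2}$. Lemma A.3(i) and the covering condition give

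$$|\mathbf w(g)|\lesssim m\,(Rs)^{-1/2}\min\{n,(R/s)^D\}^{1/2}.\tag{18}$$

*The parts away from $\pm z$.* Apply (18) to $Y_s\psi_R$ and sum first over $s$:

$$\sum_{s_0\le s\le R}|\mathbf w(Y_s\psi_R)|\lesssim R^{\beta-1}\min\{n,(R/s_0)^D\}^{(1-\gamma)/2}.$$

If $\beta>1$, the sum over $R$ is $O(n^{(1-\gamma)/2})$. If $\beta=1$, the terms with $R\le n\lambda$ form a geometric series with the same bound. There are $O(\log(e/(n\lambda)))$ other terms, each $O(n^{(1-\gamma)/2})$.

*The parts near $\pm z$.* What remains of $Y_s$ is $g=Y_s\,(1-\sum_{R\ge s}\psi_R)$. It has size $s^\beta$ at scale $s$ and is supported in $\{r\le s\}$. Let

$$q(x)=\sum_\pm e_\pm(x)\big(g(\pm z)+\nabla g(\pm z)\cdot x\big),$$

where $\nabla$ is the gradient on the sphere. This quadratic polynomial matches the values and gradients of $g$ at $\pm z$. Its coefficients are $O(s^{\beta-1})$, so Lemma A.3(ii) gives $|\mathbf w(q)|\lesssim s^{\beta-1}$.

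For $R\le s$, Taylor's theorem shows that $(g-q)\psi_R$ has size $s^\beta(R/s)^2$ at scale $R$. For $R>s$ it equals $-q\psi_R$ and has size $s^\beta R/s$ at scale $R$. Since $g-q$ vanishes at $\pm z$, these pieces sum to $g-q$. Applying (18) at scale $R$ gives

$$|\mathbf w(g)|\lesssim s^{\beta-1}\Big(1+\sum_R\min\{R/s,1\}\Big)\lesssim s^{\beta-1}\log(e/s).$$

If $\beta>1$, the sum over $s\ge s_0$ is $O(1)$. If $\beta=1$, it is

$$O\big(\log^2(e/s_0)\big)\lesssim\log^2(en)\,\log^2(e/(n\lambda))\lesssim n^{(1-\gamma)/2}\Lambda^{1/2}.$$

This proves (17) and completes the proof. ∎
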